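\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs,cite}
\allowdisplaybreaks

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\scrK}{\mathscr{K}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Supp}{\mathrm{Supp}}
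\newcommand{\rn}[1]{\|#1\|_{\ell_\infty/\ell_2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of Support Union Recovery for Model Selection in Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu proposed to estimate the number of components in nonnegative matrix factorization (NMF) by regressing an empirical cumulant matrix on itself with an $\ell_1/\ell_2$ penalty and counting the non-zero rows of the solution. We give a short, self-contained proof of the accompanying recovery theorem. The original proof builds a primal-dual witness and transfers an irrepresentability condition from the population matrix to the empirical one. We need neither step, because comparing an arbitrary minimizer with the zero matrix already forces its spurious rows to vanish. We obtain the original constants, with a wider range of regularization parameters and without the separate hypothesis on the sample size. Two definitions in the original statement have to be corrected, and a moment bound used in its proof has to be made explicit. Examples show that these repairs are unavoidable.
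\end{abstract}

\section{Introduction}
\label{sec:intro}

Nonnegative matrix factorization (NMF) approximates a data matrix $\bV\in\bbR^{F\times N}$ by a product $\bW\bH$ of non-negative matrices with a small inner dimension $K$. Standard algorithms such as that of~\cite{lee} take $K$ as an input. Methods for estimating $K$ include a recent nonconvex one based on column sparsity~\cite{he} and the convex method of Liu~\cite{liu}, which is our subject. The main theorem of~\cite{liu} says that, under a generative model, the solution of a certain block norm minimization problem has exactly $K$ non-zero rows with high probability.

The only proof of this theorem that we know is the original one. It quotes a primal-dual witness lemma from~\cite{obozinski} and deduces a recovery lemma for general dictionaries. It then uses a perturbation bound for matrix inverses to show that the empirical dictionary inherits the hypotheses of that lemma. Related problems in which a matrix serves as its own dictionary appear in~\cite{bien,elhamifar}, and a greedy method for them is analyzed in~\cite{perry}. The noise analyses in~\cite{fu,nguyen} concern different, simplex-constrained problems, and they bound the spurious rows without showing that these rows are zero.

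\subsection{Main Contributions}

As in~\cite{liu}, the columns $\bv_1,\ldots,\bv_N$ of $\bV$ are independent copies of
\begin{equation}\label{eq:model}
 \bv=\bW\bh+\bz .
\end{equation}
Here $\bW=[\bw_1,\ldots,\bw_K]\in\bbR_+^{F\times K}$ has rank $K$, and $\bz\sim\mathcal N(\mathbf 0,\sigma^2\bI)$ is independent of $\bh$. The coordinates of $\bh$ are i.i.d., and their moments $m_q:=\bbE[h_k^q]$ satisfy $m_1=0$, $m_8<\infty$ and $\kappa:=m_4-3m_2^2\neq0$.

We replace the four deterministic lemmas of~\cite{liu} (Lemmas 3, 4, 6 and 7 there), and the argument that combines them, by the single Lemma~\ref{lem:det}. The idea is as follows. The irrepresentability condition of~\cite{liu} says that each unwanted column of the population matrix \emph{equals} a combination of the wanted columns, with coefficients of $\ell_1$-norm at most $1-\gamma$. At a minimizer, every column has correlation at most $\lambda$ with the residual, where $\lambda$ is the regularization parameter. An unwanted column therefore has correlation at most $(1-\gamma)\lambda$ plus a noise term. The noise term is small enough because the minimizer fits no worse than the zero matrix. No candidate solution is constructed, and no empirical matrix is inverted. For the probabilistic part, one second-moment computation for the whole matrix replaces the entrywise estimates for a fourth-order tensor.

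The individual tools are known. Certifying zeros from an a priori bound on the residual is the principle of safe feature elimination~\cite{elghaoui}. Bounding an unwanted correlation by the wanted ones through an $\ell_1$-norm is the idea behind Tropp's exact recovery condition~\cite{tropp04,tropp06}. The second-moment computation is Hoeffding's count of overlapping indices~\cite{hoeffding}, a form of which also appears in~\cite{liu}. Our contribution is to show that these tools suffice for the whole theorem. No result is quoted from any of these papers.

\subsection{Notations}

We follow the notation of~\cite{liu}. For an index set $\scrK$, the corresponding columns of $\bB$ form $\bB_\scrK$ and the corresponding rows form $\underline{\bB}_\scrK$. The support union $\Supp(\bB)$ is the index set of the non-zero rows. The all-ones vector is $\be$. The norms $\|\bB\|_1$, $\|\bB\|_\infty$, $\|\bB\|_2$ and $\|\bB\|_\rmF$ are the largest absolute column sum, the largest absolute row sum, the spectral norm and the Frobenius norm. The sum and the maximum of the Euclidean norms of the rows are $\|\bB\|_{\ell_1/\ell_2}$ and $\rn{\bB}$. If $\bB$ has at most $F$ rows, then
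\begin{gather*}
 \rn{\bC\bB}\le\|\bC\|_\infty\rn{\bB},\\
 \rn{\bB}\le\|\bB\|_2\le\|\bB\|_\rmF\le\sqrt F\,\rn{\bB}.
\end{gather*}
Also, $\|\bC\|_2\le\|\bC\|_1=\|\bC\|_\infty$ for symmetric $\bC$. We use these elementary inequalities without comment. For a random matrix we write $\|\bB\|_{L^2}:=(\bbE\|\bB\|_\rmF^2)^{1/2}$.

\section{Tensor Methods}
\label{sec:tensor}

This section defines the population and empirical matrices and bounds their difference.

\subsection{The Derivation of $\bM_2$ and $\hat{\bM}_2$}

Let $p:=\be^T\bv$. Contracting two modes of the fourth-order cumulant tensor of $\bv$ with $\be$ gives
\begin{equation}\label{eq:M2}
\begin{split}
 \bM_2:={}&\bbE[p^2\bv\bv^T]-\bbE[p^2]\,\bbE[\bv\bv^T]\\
 &-2\,\bbE[p\bv]\,\bbE[p\bv]^T .
\end{split}
\end{equation}
The matrix $\hat{\bM}_2$ is obtained by replacing each expectation in~\eqref{eq:M2} by a sample mean. With $p_n:=\be^T\bv_n$, this reads
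\begin{equation}\label{eq:kernel}
\begin{split}
 \hat{\bM}_2&=\frac1{N^2}\sum_{n,m=1}^N\bPhi_{nm},\\
 \bPhi_{nm}&:=(p_n^2-p_m^2)\bv_n\bv_n^T-2p_np_m\bv_n\bv_m^T .
\end{split}
\end{equation}
The next identity is classical (see, e.g.,~\cite{anandkumar}). We include its proof.

\begin{lemma}\label{lem:cum}
We have $\bM_2=\bW\Diag(\balpha)\bW^T$, where $\alpha_k:=\kappa(\be^T\bw_k)^2\ne0$.
\end{lemma}
\begin{IEEEproof}
The $(i,j)$-th entry of $\bM_2$ is $c(v_i,v_j,p,p)$, where $c$ is the multilinear form
\begin{align*}
 c(x,y,u,w):={}&\bbE[xyuw]-\bbE[xy]\bbE[uw]\\
 &-\bbE[xu]\bbE[yw]-\bbE[xw]\bbE[yu].
\end{align*}
Expand all four arguments in the independent centered variables $h_k$ and $z_f$. If some variable occurs exactly once, every term of $c$ is zero. If two variables occur twice each, the two surviving terms cancel. Finally, $c(z_f,z_f,z_f,z_f)=0$ and $c(h_k,h_k,h_k,h_k)=\kappa$. This gives the formula, and $\be^T\bw_k>0$ since $\bw_k$ is non-negative and non-zero.
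\end{IEEEproof}

\subsection{Bounding the Distance between $\bM_2$ and $\hat{\bM}_2$}

Put $\bE:=\hat{\bM}_2-\bM_2$, and let $U$ be any number with
\begin{equation}\label{eq:U}
 U\ge\max_{f}\bbE[v_f^8].
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\delta\in(0,1)$ and $\varepsilon:=13F^3\sqrt{U/(\delta N)}$. Then $\|\bE\|_\rmF\le\varepsilon$ with probability at least $1-\delta$.
\end{lemma}
\begin{IEEEproof}
Let $L:=F^3\sqrt U$. We have $|p|\le\sqrt F\|\bv\|_2$ and $\bbE\|\bv\|_2^8\le F^3\sum_f\bbE[v_f^8]\le F^4U$. By the Cauchy--Schwarz inequality, $p_m^2\bv_n\bv_n^T$ and $p_np_m\bv_n\bv_m^T$ thus have $L^2$-norm at most $L$ for all $n,m$. Hence $\|\bPhi_{nm}\|_{L^2}\le4L$ and $\|\bPhi_{nn}\|_{L^2}\le2L$, and likewise $\|\bM_2\|_\rmF\le4L$.

Let $\bPsi_{nm}:=\bPhi_{nm}-\bM_2$, so that $\|\bPsi_{nn}\|_{L^2}\le6L$. For $n\ne m$ we have $\bbE[\bPhi_{nm}]=\bM_2$, so $\bPsi_{nm}$ is centered and $\|\bPsi_{nm}\|_{L^2}\le\|\bPhi_{nm}\|_{L^2}\le4L$. Now expand
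\[
 N^4\,\bbE\|\bE\|_\rmF^2=\sum_{n,m,n',m'}\bbE\langle\bPsi_{nm},\bPsi_{n'm'}\rangle .
\]
At most $2N^3$ terms have $n=m$ or $n'=m'$, and each is at most $36L^2$. Any other term vanishes by independence unless $\{n,m\}$ meets $\{n',m'\}$. This leaves at most $4N^3$ terms, each at most $16L^2$. Thus $\bbE\|\bE\|_\rmF^2\le136L^2/N\le\delta\varepsilon^2$, and Markov's inequality finishes the proof.
\end{IEEEproof}

\section{Support Union Recovery}
\label{sec:union}

This section is deterministic. We abbreviate $\bA:=\bM_2$ and $\hat{\bA}:=\hat{\bM}_2=\bA+\bE$.

\subsection{Another Formulation of $\bM_2$}

Fix a set $\scrK$ of $K$ indices for which $\underline{\bW}_\scrK$ is invertible. After relabeling the coordinates we may take $\scrK=\{1,\ldots,K\}$. Define $\bR$ by $\underline{\bW}_{\scrK^c}=\bR^T\underline{\bW}_\scrK$. By Lemma~\ref{lem:cum}, $\bA_\scrK=\bW\Diag(\balpha)\underline{\bW}_\scrK^T$ has rank $K$ and
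\begin{equation}\label{eq:span}
 \bA_{\scrK^c}=\bA_\scrK\bR .
\end{equation}
Equivalently,
\[
 \bA=\bA\bX^*,\qquad
 \bX^*:=\begin{bmatrix}\bI&\bR\\ \mathbf 0&\mathbf 0\end{bmatrix}.
\]
The matrices called $\bW_1$ and $\bW_2$ in~\cite{liu} are
\[
 \bW_1:=\bA_\scrK^T\bA_\scrK,\qquad \bW_2:=\bA_{\scrK^c}^T\bA_\scrK .
\]
By~\eqref{eq:span}, $\bW_2=\bR^T\bW_1$. The irrepresentability condition of~\cite{liu} is therefore
\begin{equation}\label{eq:irr}
 \|\bW_2\bW_1^{-1}\|_\infty=\|\bR^T\|_\infty\le1-\gamma .
\end{equation}

Let $r_{\min}$ and $r_{\max}$ be the smallest and the largest Euclidean norm of a row of $\bR$, and put
\begin{align*}
 \mu&:=\|\bM_2\|_1, & D_{\max}&:=\|\bW_1^{-1}\|_\infty,\\
 b&:=\sqrt{1+r_{\min}^2}, & \beta&:=1+\sqrt{F(1+r_{\max}^2)} .
\end{align*}
The rows of $\bX^*$ indexed by $\scrK$ have norm at least $b\ge1$. Moreover,
\begin{equation}\label{eq:beta}
 \beta\ge1+\sqrt F\,b,\qquad \beta\ge\|\bI-\bX^*\|_2 .
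\end{equation}
The smallest singular value $s$ of $\bA_\scrK$ satisfies $s^{-2}=\|\bW_1^{-1}\|_2$ and $s\le\|\bA\|_2$, so
\begin{equation}\label{eq:s}
 1/D_{\max}\le s^2\le\mu^2 .
\end{equation}

\subsection{A Lemma for Support Union Recovery}

The estimator of~\cite{liu} solves
\begin{equation}\label{eq:prog}
 \min_{\bX\in\bbR^{F\times F}}\ \frac12\|\hat{\bA}-\hat{\bA}\bX\|_\rmF^2+\lambda\|\bX\|_{\ell_1/\ell_2}.
\end{equation}
For $\lambda>0$ the objective is continuous and coercive, so a minimizer exists. Let $\hat{\bX}$ be any minimizer, with residual $\bY:=\hat{\bA}(\bI-\hat{\bX})$. The gradient of the quadratic term at $\hat{\bX}$ is $-\hat{\bA}^T\bY$. As a function of one row, the penalty is $\lambda$-Lipschitz, and away from zero it has a gradient of norm $\lambda$. Varying one row at a time therefore gives the usual first-order conditions:
\begin{equation}\label{eq:kkt}
 \rn{\hat{\bA}^T\bY}\le\lambda,
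\end{equation}
and a row of $\hat{\bX}$ is zero whenever the corresponding row of $\hat{\bA}^T\bY$ has norm less than $\lambda$.

\begin{lemma}\label{lem:det}
Suppose that~\eqref{eq:irr} holds with $\gamma\in(0,1]$, that $\|\bE\|_\rmF\le\varepsilon$ with $\varepsilon>0$, and that
\begin{equation}\label{eq:window}
 \frac{8\varepsilon\mu\beta}{\gamma}\le\lambda\le\frac{b}{3D_{\max}} .
\end{equation}
Then~\eqref{eq:prog} has a unique minimizer $\hat{\bX}$. It satisfies $\Supp(\hat{\bX})=\scrK$ and $\rn{\bX^*-\hat{\bX}}<b/2$.
\end{lemma}
\begin{IEEEproof}
Put $\eta:=\varepsilon\mu\beta\le\gamma\lambda/8$. By~\eqref{eq:beta} and~\eqref{eq:window},
\begin{equation}\label{eq:small}
 \sqrt F\,\varepsilon\mu D_{\max}\le\eta D_{\max}/b\le1/24 .
\end{equation}
With~\eqref{eq:s}, this gives $\varepsilon<s^2/\mu\le s\le\mu$.

\emph{The rows outside $\scrK$ vanish.} Let $\hat{\bX}$ be any minimizer and $\bY$ its residual. Comparison with $\bX=\mathbf 0$ gives
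\[
 \|\bY\|_\rmF\le\|\hat{\bA}\|_\rmF\le\sqrt F\mu+\varepsilon\le\mu\beta .
\]
Hence $\rn{\bE^T\bY}\le\eta$, and by~\eqref{eq:kkt},
\begin{equation}\label{eq:corr}
 \rn{\bA_\scrK^T\bY}\le\lambda+\eta .
\end{equation}
Now~\eqref{eq:span} and~\eqref{eq:irr} give
\begin{align*}
 \rn{\hat{\bA}_{\scrK^c}^T\bY}&\le\rn{\bR^T\bA_\scrK^T\bY}+\eta\\
 &\le(1-\gamma)(\lambda+\eta)+\eta<\lambda ,
\end{align*}
since $2\eta<\gamma\lambda$. Thus $\Supp(\hat{\bX})\subseteq\scrK$.

\emph{Uniqueness.} Since $\varepsilon<s$, the matrix $\hat{\bA}_\scrK$ has rank $K$. So the objective is strictly convex on the subspace $\{\bX:\Supp(\bX)\subseteq\scrK\}$, which contains every minimizer.

\emph{The error bound.} Let $\bB:=\underline{\bX}^*_\scrK-\underline{\hat{\bX}}_\scrK$ and $d:=\rn{\bB}=\rn{\bX^*-\hat{\bX}}$. From $\bA=\bA\bX^*$ we get $\bY=\bA_\scrK\bB+\bE(\bI-\hat{\bX})$. Multiplying by $\bA_\scrK^T$ yields
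\[
 \bW_1\bB=\bA_\scrK^T\bY-\bA_\scrK^T\bE(\bI-\hat{\bX}).
\]
Here $\|\bA_\scrK^T\|_\infty\le\mu$, and $\|\bI-\hat{\bX}\|_2\le\beta+\sqrt Fd$ by~\eqref{eq:beta}. Using~\eqref{eq:corr}, \eqref{eq:small} and~\eqref{eq:window} in turn, we obtain
\begin{align*}
 d&\le D_{\max}\big(\lambda+\eta+\mu\varepsilon(\beta+\sqrt Fd)\big)\\
 &\le D_{\max}(\lambda+2\eta)+\frac d{24}\le\frac{5b}{12}+\frac d{24}.
\end{align*}
Therefore $d\le10b/23<b/2$. In particular, no row of $\hat{\bX}$ indexed by $\scrK$ is zero.
\end{IEEEproof}

\section{The Main Theorem}
\label{sec:main}

We keep the quantities $\mu$, $b$, $\beta$ and $D_{\max}$ of Section~\ref{sec:union}.

\begin{theorem}\label{thm:main}
In the model~\eqref{eq:model}, suppose that $\|\bW_2\bW_1^{-1}\|_\infty\le1-\gamma$ for some $\gamma\in(0,1]$. Let $U$ satisfy~\eqref{eq:U}, let $\delta\in(0,1)$, and put
\begin{align*}
 l_\lambda&:=\frac{104\sqrt U\,F^3}{\sqrt{\delta N}}\cdot\frac{\mu\beta}{\gamma},\\
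 u_\lambda&:=\frac{2b}{(4+\gamma)(D_{\max}+6\mu^2D_{\max}^2)} .
\end{align*}
If $l_\lambda\le\lambda\le u_\lambda$, then with probability at least $1-\delta$ the problem~\eqref{eq:prog} has a unique minimizer $\hat{\bX}$, its support union is $\scrK$, and
\[
 \rn{\bX^*-\hat{\bX}}\le\frac{\sqrt{1+r_{\min}^2}}2 .
\]
The same holds with $u_\lambda$ replaced by the larger number $b/(3D_{\max})$.
\end{theorem}

In particular, $K$ is the number of non-zero rows of $\hat{\bX}$.

\subsection{The Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
With $\varepsilon$ as in Lemma~\ref{lem:conc}, we have $l_\lambda=8\varepsilon\mu\beta/\gamma$. By~\eqref{eq:s}, $\mu^2D_{\max}\ge1$, so $u_\lambda\le b/(14D_{\max})$. Hence~\eqref{eq:window} holds. Lemma~\ref{lem:det} applies on the event $\|\bE\|_\rmF\le\varepsilon$, which has probability at least $1-\delta$ by Lemma~\ref{lem:conc}.
\end{IEEEproof}

The proof is now complete. What follows only compares the result with the statement printed in~\cite{liu}.

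\subsection{Recovering the Original Constants}
\label{sec:compare}

In~\cite{liu}, $W_{\max}$ is the largest entry of $\bW$, $\Delta:=\max\{\sigma,1\}$ and $M:=\max\{M_8,M_4^2\}$. For $m_1=0$ the last two quantities are $M_4=m_4+m_2^2$ and
\begin{align*}
 M_8={}&m_8+m_6m_2+m_5m_3+m_4^2\\
 &+m_4m_2^2+m_3^2m_2+m_2^4 .
\end{align*}
The proof there bounds the eighth-order moments of $\bv$ by
\[
 U_0:=5670\,MW_{\max}^8K^8\Delta^8 .
\]
Since $104\sqrt{5670}=936\sqrt{70}$, taking $U=U_0$ in Theorem~\ref{thm:main} gives exactly the interval $[l_\lambda,u_\lambda]$, the probability and the conclusions of~\cite[Theorem~5]{liu}.

That theorem also assumes that
\begin{equation}\label{eq:N}
 N\ge\frac{958230\,MW_{\max}^2K^8\Delta^8F^6}{\delta\zeta^2},
\end{equation}
where $\zeta:=\min\{s/2,\ \mu/\sqrt F,\ \zeta_1,\ \zeta_2\}$ with
\begin{align*}
 \zeta_1&:=\frac{\gamma}{6\sqrt F\mu D_{\max}(1+8\mu^2D_{\max})},&
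 \zeta_2&:=\frac{\gamma u_\lambda}{8\mu\beta}.
\end{align*}
We do not need~\eqref{eq:N}, because the condition $l_\lambda\le u_\lambda$ already makes $N$ large enough. It is therefore immaterial that~\eqref{eq:N} has $W_{\max}^2$ where the original proof calls for $W_{\max}^8$.

Three points of the printed version have to be repaired, as Section~\ref{sec:examples} shows.
\begin{enumerate}
\item The fourth cumulant is $m_4-3m_2^2$. It is printed as $m_4-3m_2$, which agrees with this for unit variance.
\item $D_{\max}$ is $\|\bW_1^{-1}\|_\infty$, as in the lemmas and the proof of~\cite{liu}. The statement there omits the inverse.
\item The choice $U=U_0$ presupposes $\max_f\bbE[v_f^8]\le U_0$. The proof of~\cite[Lemma~2]{liu} uses this inequality, but it can fail when the signal is much weaker than the noise.
\end{enumerate}
Theorem~\ref{thm:main} gives the printed constants whenever the inequality in the third point is true. It covers all other cases with a larger $U$.

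A simple sufficient condition for that inequality is
\begin{equation}\label{eq:scale}
 a:=M^{1/8}KW_{\max}\ge\min\{\sigma,1\}.
\end{equation}
To see this, note that the Cauchy--Schwarz inequality gives $|m_5m_3|\le m_4\sqrt{m_6m_2}\le m_4^2+m_6m_2$, so $m_8\le M$. Also $\sigma\le a\Delta$ by~\eqref{eq:scale}. By Minkowski's inequality,
\[
 (\bbE[v_f^8])^{1/8}\le a+105^{1/8}\sigma\le2.8\,a\Delta,
\]
and $2.8^8<5670$. Condition~\eqref{eq:scale} holds for every $\sigma$ if $m_2\ge1$ and $KW_{\max}\ge1$, as in the synthetic experiments of~\cite{liu}.

Our argument also avoids two steps of the original proof that would need further justification. Lemma~2 of~\cite{liu} treats $\hat{\bM}_2$ as unbiased, whereas the terms with $n=m$ in~\eqref{eq:kernel} generally create a bias of order $1/N$. Lemma~4 of~\cite{liu} treats an orthogonal projection as a contraction for the $\ell_\infty/\ell_2$ norm, which it need not be.

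\section{Examples}
\label{sec:examples}

One family shows that all three repairs are needed. Let $F=2$, $K=1$, $\bW=(1,0)^T$ and $h=t\xi$, where $0<t<1$ and $\xi$ is a uniform random sign. Then $\scrK=\{1\}$, $\bR=0$, $M=5t^8$, and we may take $\gamma=1$. Directly from~\eqref{eq:M2},
\[
 \bM_2=\Diag(-2t^4,0),\quad \mu=2t^4,\quad \bW_1=4t^8 .
\]
The printed cumulant would give $t^4-3t^2$ in place of $-2t^4$, which settles the first point. Below, $\delta\in(0,1)$ is fixed and $l_\lambda$ is computed from $U_0$.

\subsection{The Definition of $D_{\max}$}

Let $\sigma=0$, so that $\hat{\bM}_2=\bM_2$ for every sample. The minimizer of~\eqref{eq:prog} is then $\mathbf 0$ whenever $\lambda\ge4t^8$. If $D_{\max}$ were $\|\bW_1\|_\infty=4t^8$, then $u_\lambda$ would tend to infinity as $t\to0$. For small $t$, large $N$ and $\lambda=u_\lambda$, all the hypotheses would hold, yet $\Supp(\hat{\bX})$ would be empty.

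\subsection{The Moment Bound}

Let $\sigma=1$, and use the correct value $D_{\max}=1/(4t^8)$. Then $\zeta$ is proportional to $t^4$, while $M$, $l_\lambda$ and $u_\lambda$ are proportional to $t^8$. Hence one fixed $N>6$ satisfies both~\eqref{eq:N} and $l_\lambda\le u_\lambda$ for all $t$. Take $\lambda=u_\lambda$, and let $t\to0$ with the signs and the noise vectors held fixed.

The matrix $\hat{\bM}_2$ tends to the matrix $\bQ$ obtained by applying~\eqref{eq:kernel} to $\bz_1,\ldots,\bz_N$. The determinant of $\bQ$ is a polynomial in these vectors. It is not identically zero: if $\bz_1,\bz_2$ are the standard basis vectors and the others vanish, then $N^2\bQ=(N-2)\bI-2\be\be^T$ has eigenvalues $N-2$ and $N-6$. So $\bQ$ is almost surely invertible. By~\eqref{eq:kkt},
\[
 \rn{\hat{\bM}_2^T\hat{\bM}_2(\bI-\hat{\bX})}\le\lambda\to0,
\]
and therefore $\hat{\bX}\to\bI$ almost surely. The probability that $\Supp(\hat{\bX})=\{1\}$ thus tends to zero. Hence the theorem with $U=U_0$ is false if no condition relates $U_0$ to the noise.

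\section{Future Work}

Lemma~\ref{lem:det} uses the data only through a bound on $\|\bE\|_\rmF$. Any sharper concentration inequality, for instance under stronger tail assumptions on $\bh$, would therefore lower $l_\lambda$ with no other change to the proof. The interval for $\lambda$ still depends on unknown population quantities, and it would be useful to have a data-driven choice with the same guarantee.

\end{document}
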